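# Exactly $2n-5$ Layers: Optimal-Depth Universality of Spherical Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Representing each atom by a scalar function on the sphere is a cheap alternative to using full representations of the rotation group. The universality theorem behind GemNet supports this choice, but its depth grows without bound as the approximation error decreases. In this work we determine the exact depth. For $n\ge4$ atoms, spherical networks with linear layers and linear pooling approximate all continuous $\mathrm O(3)$-invariant predictions if and only if they have at least $2n-5$ layers. These networks cannot tell mirror images apart, so the earlier theorem needs a correction for $\mathrm{SO}(3)$. One angular derivative supplies it at the same depth. We further show that $2n-4$ is the least depth that covers all equivariant output types, with no exception for planar or symmetric configurations. For $k$-body interactions the thresholds are $2k-5$ and $2k-4$, independently of $n$.

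## 1 Introduction

Graph neural networks for molecules have to pass directional information between atoms while respecting rotations. Tensor field networks (TFNs) [4] do so with tensor products of $\mathrm{SO}(3)$ representations. Gasteiger, Becker, and Günnemann [1] proposed a simpler theoretical model, from which they derived GemNet. Each atom carries a function on $S^2$, a layer multiplies these functions by filters and sums over neighbors, and the output is an integral over the sphere. Their main theorem [1, Theorem 2] states that $2D$ layers express the invariant polynomials of degree $D$, and that the union over all depths is therefore universal. It does not say whether any fixed depth is universal, or what is lost by moving from $\mathrm{SO}(3)$ to the sphere.

In this work we answer both questions. For a fixed direction $r$, a network with $T$ layers sums over walks of at most $T$ steps. Along a walk it sees $T$ distances and at most $n-1$ independent heights in the direction $r$. A molecule has $3n-6$ internal degrees of freedom, which suggests the condition $T\ge 2n-5$. We prove that this condition is necessary. We then prove that it is also sufficient, although the count leaves no degree of freedom to spare. Our contributions are:

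- The **exact depth** $2n-5$ at which spherical networks become universal for invariant predictions.
- **Equivariant universality** for all output types at the optimal depth $2n-4$, on all configurations, and for GemNet's direct force readout at depth $2n-5$.
- The **exact depth per body order**, which does not depend on the size of the system.

## 2 Related work

**Universality of linear equivariant layers.** Dym and Maron [2] proved that TFNs with $2D$ layers express all equivariant polynomials of degree $D$. The theorem of [1] builds on this result. It is extended in [1] to vector outputs on non-planar configurations by means of [5]. Hordan et al. [3] recently bounded the degree needed to separate point clouds, and deduced that TFNs with $36n^2-36n+18$ layers separate all clouds of $n$ points. This is the closest fixed-depth result we know for this family of models. We obtain approximation with linear pooling, in the more restricted spherical model, at linear depth and with a matching lower bound. Unlike [3], we do not bound the degree of the filters.

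**Nonlinear models.** Constant depth is enough for completeness if one allows nonlinear updates of pair features [6, 7], learned local frames [8], or many-fold products of hidden features [3]. In particular, Li et al. [6] treat a fully connected GemNet with injective updates. Spherical networks have none of these operations, so these results do not apply to them.

**Products of spherical signals.** The pointwise product on $S^2$ is now called the Gaunt product [9]. It is known to miss the antisymmetric Clebsch–Gordan couplings [10], and hence chirality [14]. These couplings can be recovered with vector signals [11] or the Poisson bracket on the sphere [12, 13]. Our chiral layer is an instance of the latter idea.

**Superpositions.** Our lower bound counts derivatives, a classical method in the study of superpositions and Hilbert's thirteenth problem; see [15, 16] for background. The additional step here is to control the integral over directions. Our upper bound uses the fiberwise approximation principle for modules of functions [17].

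## 3 Universality at optimal depth

**Preliminaries.** Atom $a\in[n]$ has a position $x_a\in\mathbb R^3$ and invariant features $h_a\in\mathbb R^q$. We write $X=(x_1,\dots,x_n)$ and $x_{ba}=x_b-x_a$. The set of configurations with pairwise distinct positions is $\Omega_n$. Let $Y_l:S^2\to V_l=\mathbb R^{2l+1}$ be the vector of orthonormal real spherical harmonics of degree $l$, for the uniform probability measure $dr$. The relation $Y_l(Rr)=D_l(R)Y_l(r)$ defines an orthogonal action of $\mathrm O(3)$ on $V_l$.

Let $\mathcal G_l$ be the space of continuous functions $\mathbb R^{3\times n+q\times n}\to V_l^n$ that are invariant to translations and equivariant to permutations and to $\mathrm{SO}(3)$. Let $\mathcal G_l^+$ be the subspace that is equivariant to $\mathrm O(3)$, that is, with $f(-X,h)=(-1)^lf(X,h)$. Density refers to uniform approximation on every compact set.

**Spherical networks.** A *plain branch* of depth $T$ starts from $H_a^{(0)}=1$ and computes

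$$H_a^{(s)}(r)=\theta_s(h_a)H_a^{(s-1)}(r)+\sum_{b\ne a}F_s(x_{ba},r)\,\varphi_s(h_b)\,H_b^{(s-1)}(r),\qquad s=1,\dots,T.\tag{1}$$

Its output is

$$f_a=\psi(h_a)\int_{S^2}H_a^{(T)}(r)\,Y_l(r)\,dr.\tag{2}$$

Each filter $F_s(x,r)$ is a polynomial in $|x|^2$ and $x\cdot r$, and $\theta_s,\varphi_s,\psi$ are polynomials. We denote the set of finite sums of plain branches by $\mathcal F^+_{T,l}$. It grows with $T$, since a layer can be the identity.

Without features and with $l=0$, this is the fully connected model of [1], restricted to those of its filters that are polynomial in $x$. Our lower bounds for plain branches hold for all filters that are continuous functions of $|x|$ and $x\cdot r$ on $x\neq0$. They thus cover all filters of [1].

**Features and reflections.** Two adjustments to [1, Theorem 2] are unavoidable. First, the features enter that model only as the initial signal, so its output is linear in them. This is why our scalar weights depend on the features.

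Second, the filters satisfy $F(-x,-r)=F(x,r)$, so scalar outputs are invariant to reflections. For $n\ge4$ they cannot approximate the $\mathrm{SO}(3)$-invariant polynomial

$$f_a=\sum_{b,c,d}\det(x_{ba},x_{ca},x_{da})\,|x_{ca}|^2|x_{da}|^4 .$$

This polynomial is odd in $X$. It is nonzero, because with only three atoms away from $x_a$ it equals their determinant times a Vandermonde determinant. The proof in [1] rescales the Clebsch–Gordan coefficients by a factor that vanishes whenever the three degrees have an odd sum.

To cover $\mathrm{SO}(3)$ we define a *chiral branch* by replacing exactly one layer of a plain branch with

$$H_a^{(s)}(r)=\sum_{b\ne a}F_s(x_{ba},r)\,\varphi_s(h_b)\,(r\times x_{ba})\cdot\nabla H_b^{(s-1)}(r),\tag{3}$$

where $\nabla$ is the gradient on the sphere. The hidden states remain real scalar functions on $S^2$. Let $\mathcal F_{T,l}$ consist of the finite sums of plain and chiral branches. Then $\mathcal F^+_{T,l}\subset\mathcal G_l^+$ and $\mathcal F_{T,l}\subset\mathcal G_l$. The operator in (3) changes sign under $(X,r)\mapsto(-X,-r)$. Hence the projection

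$$(\Pi f)(X,h)=\tfrac12\big(f(X,h)+(-1)^lf(-X,h)\big)\tag{4}$$

fixes plain branches and sends chiral branches to zero.

We can now state the main result.

**Theorem 1.** *For $n\ge4$ the following are equivalent.*

1. *$T\ge 2n-5$.*
2. *$\mathcal F^+_{T,0}$ is dense in $\mathcal G_0^+$.*
3. *$\mathcal F_{T,0}$ is dense in $\mathcal G_0$.*

**Equivariant predictions.** Every finite-dimensional real representation of $\mathrm{SO}(3)$ is a direct sum of spaces $V_l$. One more layer covers all of them, and this layer is needed.

**Theorem 2.** *Let $n\ge4$. If $T\ge2n-4$, then for every $l$ the space $\mathcal F^+_{T,l}$ is dense in $\mathcal G^+_l$ and $\mathcal F_{T,l}$ is dense in $\mathcal G_l$. If $T=2n-5$, both statements fail for all sufficiently large $l$. If $T\le2n-6$, both fail for every $l$.*

The compact sets in these theorems may contain planar, collinear, and symmetric configurations, as well as coinciding atoms.

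**Body order.** We call $f$ a *$k$-body function* if

$$f_a=\sum_{b_1,\dots,b_{k-1}}u\big((x_a,h_a),(x_{b_1},h_{b_1}),\dots,(x_{b_{k-1}},h_{b_{k-1}})\big).\tag{5}$$

Here the sum runs over distinct atoms other than $a$, and $u$ is continuous, invariant to translations, and equivariant to $\mathrm{SO}(3)$. Every $f\in\mathcal G_l$ is an $n$-body function, with $u=f_1/(n-1)!$.

**Theorem 3.** *Let $4\le k\le n$. Restrict the targets in Theorems 1 and 2 to $k$-body functions, and the compact sets to subsets of $\Omega_n$. Then both theorems hold with $k$ in place of $n$ in the conditions on $T$.*

For $T\ge3$, the largest body order that $T$ layers capture in full for invariant predictions is thus $\min\{n,\lfloor (T+5)/2\rfloor\}$.

**Direct force predictions.** GemNet can predict forces as weighted sums of edge directions [1]. In our setting this means replacing the last layer and the pooling of a plain branch by

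$$f_a=\psi(h_a)\sum_{b\ne a}x_{ba}\int_{S^2}F_T(x_{ba},r)\,\varphi_T(h_b)\,H_b^{(T-1)}(r)\,dr.\tag{6}$$

**Corollary 1.** *For $n\ge4$, finite sums of the functions (6) approximate all of $\mathcal G_1^+$ on compact subsets of $\Omega_n$ if and only if $T\ge2n-5$.*

**The cost of the sphere.** Suppose that the messages were tensor products $\varphi(h_b)\,x_{ba}^{\otimes i}\otimes H_b$, summed over all $b$, and that pooling could use any equivariant linear map. Then $n-1$ layers would produce the sum of any polynomial kernel $u$ over all $b_1,\dots,b_{n-1}$. Inclusion–exclusion would give (5), and hence universality at depth $n-1$. Spherical representations therefore need strictly more layers for every $n\ge5$, even for $\mathrm O(3)$-invariant targets, and asymptotically twice as many.

## 4 From spherical layers to walks

All proofs are given in the appendix. This section states the proposition at their core and explains the construction.

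**Tours.** Consider labeled points $x_0,\dots,x_{k-1}$. We call a $V_l$-valued function of these points *covariant* if it is invariant to translations and equivariant to $\mathrm{SO}(3)$. A *tour* of length $T$ is a sequence of labels $w_0=0,w_1,\dots,w_T$ that contains every label and has $w_s\ne w_{s-1}$. Put

$$e_s=x_{w_s}-x_{w_{s-1}},\qquad d_s=|e_s|^2,\qquad t_s=e_s\cdot r .$$

A *tour integral* is a covariant function of the form

$$I=\int_{S^2}P(d,t)\,\det(r,e_{T-1},e_T)^{\varepsilon}\,Y_l(r)\,dr,\tag{7}$$

with a polynomial $P$ and $\varepsilon\in\{0,1\}$, where $\varepsilon=0$ if $T<2$. Define

$$T(k,0)=\max\{k-1,2k-5\},\qquad T(k,l)=\max\{k-1,2k-4\}\quad(l\ge1).$$

We state the density of tour integrals in dual form. A $V_l$-valued measure $\nu$ *annihilates* $g$ if $\nu(g):=\int g\cdot d\nu=0$.

**Proposition 1.** *Let $k\ge1$, and let $\nu$ be a finite $V_l$-valued Borel measure concentrated on a bounded set of $k$-tuples of distinct points. If $\nu$ annihilates all tour integrals of length at most $T(k,l)$, then it annihilates all covariant polynomials.*

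**The construction.** Our tours end by going around a triangle of atoms. This triangle provides a frame in which the filters can single out one direction $r$. Each further atom costs two steps, from one corner of the triangle to the atom and on to another corner. The two distances and the height locate the atom only up to a reflection. For almost every $r$, however, the two choices of the next corner together span all polynomials in its position.

The first atom of the tour costs only one step, because we can still vary $r$. For scalar outputs the same holds for the first two atoms. For $k\ge5$ the total is $2+2(k-5)+3=2k-5$.

**Selecting a tour.** A network sums over all walks and has no labels with which to recognize an atom it has visited before. For almost every $r$, though, distinct positions have distinct heights. Limits of filters can therefore select the walks that follow a given tour.

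**Limitations.** Our upper bounds assume that all atoms interact, and they bound neither the number of branches nor the filter degree. They concern approximation; we make no claim about the exact representation of polynomials in the first part of [1, Theorem 2]. The lower bounds do not cover nonlinearities or spherical convolutions between layers, and thus do not restrict the full GemNet architecture. For a given small $l\ge1$ with the pooling (2), we leave open whether the threshold is $2n-5$ or $2n-4$.

## 5 Conclusion

We showed that spherical networks are universal at a fixed depth and determined this depth exactly. It is $2n-5$ for invariant predictions and $2n-4$ for all equivariant output types together. One angular derivative extends these results from $\mathrm O(3)$ to $\mathrm{SO}(3)$. Compared with full tensor products, scalar signals on the sphere cost asymptotically a factor of two in depth.

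## A Auxiliary results

We use two elementary facts.

**(F1)** Let $\Psi$ be a polynomial map from $S^2$ to a finite-dimensional space. Then the integrals $\int\alpha(r)\Psi(r)\,dr$ with polynomial $\alpha$ span the same space as the values $\Psi(r)$. Indeed, a linear form that vanishes on the values vanishes on the integrals. Conversely, if a form $\Lambda$ vanishes on the integrals, the choice $\alpha=\Lambda\Psi$ gives $\Lambda\Psi=0$.

**(F2)** Suppose a linear functional of $P$ is given by evaluating $P$ at bounded Borel functions and integrating against a finite signed measure. If it vanishes for all polynomials $P$, it vanishes for all locally bounded Borel $P$. Indeed, the pushforward measure has compact support and vanishing moments, so it is zero.

Let $\mathcal H_m$ be the space of harmonic homogeneous polynomials of degree $m$ on $\mathbb R^3$, so that $\mathbb R[x]=\bigoplus_{i,m}|x|^{2i}\mathcal H_m$. The components of $\mathcal Y_m(x)=|x|^mY_m(x/|x|)$ form a basis of $\mathcal H_m$. With the Legendre polynomial $L_m$, put

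$$Z_m(x,r)=|x|^mL_m(x\cdot r/|x|),\qquad Z'_m(x,r)=|x|^{m-1}L'_m(x\cdot r/|x|).$$

Both are polynomials in $|x|^2$ and $x\cdot r$. The addition theorem reads

$$(2m+1)\,Z_m(x,r)=\mathcal Y_m(x)\cdot Y_m(r).\tag{8}$$

For $v\perp r$, the polynomial $(x\cdot v)Z_m'(x,r)$ is the derivative of $Z_m$ in $r$ along $v$. It therefore also lies in $\mathcal H_m$.

The second family in the next lemma expresses the known fact that products and Poisson brackets together reach all couplings [12, 13]. We give a proof that handles both families.

**Lemma A.** *View $\mathcal H_l\otimes\mathcal H_m$ as a space of polynomials in $(y,x)$. It is spanned by the products $Z_l(y,r)Z_m(x,r)$, $r\in S^2$, together with either one of the following families:*

1. *$Z_l(y,r)\,(x\cdot v)\,Z_m'(x,r)$, for $r\in S^2$ and $v\perp r$;*
2. *$\det(r,y,x)\,Z_l'(y,r)\,Z_m'(x,r)$, for $r\in S^2$.*

*Proof.* In either case the span $U$ is a nonzero rotation-invariant subspace. If $l=0$ or $m=0$, the claim follows from irreducibility.

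Otherwise, complexify and take $r$ to be the north pole. Use the standard weight bases $\xi_\mu$ of the two factors, in which the raising and lowering operators have positive coefficients. Then $\xi_0$ is proportional to $Z$, and $\xi_{\pm1}=\mp c\,(x^{(1)}\pm ix^{(2)})Z'$ with a constant $c\ne0$. The vectors $E_\mu=\xi_\mu\otimes\xi_{-\mu}$, $|\mu|\le\min(l,m)$, form a basis of the weight-zero space. The Casimir operator is tridiagonal in this basis, with nonzero entries next to the diagonal. It maps $E_0$ to a multiple of $E_0$ plus a nonzero multiple of $E_1+E_{-1}$.

In both cases $E_0\in U$. In case 1 we have $\xi_0\otimes\xi_1\in U$, and applying the lowering operator gives $E_{-1}\in U$. In case 2 we have $E_1-E_{-1}\in U$, and applying the Casimir operator to $E_0$ again gives $E_{-1}\in U$. Starting from these two consecutive basis vectors, the tridiagonal action generates every $E_\mu$. Every irreducible representation of $\mathrm{SO}(3)$ has a nonzero vector of weight zero, so the invariant complement of $U$ is zero. ∎

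**Lemma B.** *Every $\mathrm{SO}(3)$-equivariant polynomial $u:(\mathbb R^3)^2\to V_l$ can be written as*

$$u(y,x)=\int_{S^2}\big(P_0+\det(r,y,x)P_1\big)\,Y_l(r)\,dr,$$

*where $P_0,P_1$ are polynomials in $|y|^2$, $|x|^2$, $y\cdot r$, and $x\cdot r$.*

*Proof.* By the harmonic decomposition in $y$ and $x$, we may assume that the components of $u$ lie in one space $\mathcal H_m\otimes\mathcal H_{m'}$. For polynomial functions $\alpha,\beta$ on $S^2$ put

$$\Phi(\alpha,\beta)=\int\big(\alpha(r)Z_m(y,r)Z_{m'}(x,r)+\beta(r)\det(r,y,x)Z'_m(y,r)Z'_{m'}(x,r)\big)\,dr .$$

This map is equivariant. It is onto $\mathcal H_m\otimes\mathcal H_{m'}$ by (F1) and Lemma A. By complete reducibility, the equivariant linear map $v\mapsto v\cdot u$ on $V_l$ lifts equivariantly through $\Phi$. The representation $V_l$ occurs once among the polynomial functions on $S^2$. By Schur's lemma the lift is thus $v\mapsto(c\,v\cdot Y_l,\;c'\,v\cdot Y_l)$ for real constants $c,c'$, which is the claim. ∎

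For $r\in S^2$ and points $p,p'$, define the following algebras of polynomials in $x$:

$$\mathcal A^r_p=\mathbb R\big[x\cdot r,\ |x-p|^2\big],\qquad \mathcal A^r_{p,p'}=\mathbb R\big[x\cdot r,\ |x-p|^2,\ |x-p'|^2\big].$$

Fix non-collinear points $p_1,p_2,p_3$. Call $r$ *good* if their projections to $r^\perp$ form a nondegenerate triangle, none of whose angles is a rational multiple of $\pi$.

Almost every $r$ is good. To see this, note that each angle is real-analytic, with values in $(0,\pi)$, on each of the two open hemispheres cut out by the directions parallel to the plane of the triangle. It tends to $0$ or $\pi$ as $r$ approaches a direction in that plane that is parallel to no side. The angle is therefore nonconstant, and its level sets have measure zero.

**Lemma C.** *If $r$ is good, then $\sum_{i'\ne i}\mathcal A^r_{p_i,p_{i'}}=\mathbb R[x]$ for each $i\in\{1,2,3\}$.*

*Proof.* Use cylindrical coordinates $(t,\rho,\alpha)$ about the line through $p_i$ with direction $r$. Let $\alpha_{i'}$ be the azimuth of $p_{i'}$. The algebra $\mathcal A^r_{p_i,p_{i'}}$ contains $t$, $\rho^2$, and $\rho\cos(\alpha-\alpha_{i'})$. By the Chebyshev identities it contains all functions $t^j\rho^{2j'+m}\cos m(\alpha-\alpha_{i'})$.

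The two azimuths differ by an irrational multiple of $\pi$. For each $m\ge1$ the two cosines therefore span $\cos m\alpha$ and $\sin m\alpha$. The resulting functions, together with those for $m=0$, span $\mathbb R[x]$. ∎

**Lemma D.** *The functions $Y_l(r)Q(x)$, with $r$ good, $i\in\{1,2,3\}$, and $Q\in\mathcal A^r_{p_i}$, span all $V_l$-valued polynomials in $x$.*

*Proof.* Let $\mathcal E$ be their span. Finite-dimensional subspaces are closed, so by continuity we may allow all $r\in S^2$. Translate so that $p_1=0$. Let $\mathcal E_N$ consist of the homogeneous parts of degree $N$ of those members of $\mathcal E$ that have degree at most $N$. By induction on the degree, it suffices to show that $\mathcal E_N$ contains all $V_l$-valued homogeneous polynomials of degree $N$.

The space $\mathcal E_N$ contains $Y_l(r)|x|^{2i}(x\cdot r)^j$ whenever $2i+j=N$. For $p\in\{p_2,p_3\}$, consider the leading term of

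$$Y_l(r)\big(|x-p|^{2i+2}-|x|^{2i+2}\big)(x\cdot r)^j\in\mathcal E .$$

It shows that

$$Y_l(r)\,|x|^{2i}(x\cdot r)^j(x\cdot v)\in\mathcal E_N\qquad(2i+j+1=N)$$

for $v=p_2$ and $v=p_3$. This also holds for $v=r$. It thus holds for all $v$ when $r\notin\operatorname{span}(p_2,p_3)$, and by continuity for all $v$ and $r$.

For $N=2i+m$, the space $\mathcal E_N$ consequently contains $|x|^{2i}Y_l(r)Z_m(x,r)$ and $|x|^{2i}Y_l(r)(x\cdot v)Z_m'(x,r)$. Identify $V_l$ with $\mathcal H_l$ through (8). The first family of Lemma A gives $|x|^{2i}\,V_l\otimes\mathcal H_m\subset\mathcal E_N$. Summing over $i$ finishes the proof. ∎

## B Proof of Proposition 1

Steps 1–3 show that tours of length at most $\max\{k-1,2k-4\}$ suffice for every $l\ge0$. Step 4 saves one step when $l=0$ and $k\ge4$.

**Step 1: $k\le3$.** For $k=1$, a covariant function is constant, and it is zero unless $l=0$. For $k=2$, a covariant polynomial has the form $Q(d_1)\mathcal Y_l(e_1)$, which is a tour integral by (8). For $k=3$, apply Lemma B to the tour $0,1,2$.

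From now on let $k\ge4$. Let $\mathcal C$ be the set of configurations in which $x_1,\dots,x_{k-1}$ are collinear.

**Step 2: configurations outside $\mathcal C$.** Consider the tours

$$0,\ i_0,\ 4,\ i_1,\ 5,\ i_2,\ \dots,\ k-1,\ i_{k-4},\ \ast,\ \ast,\ i_{k-4}.\tag{9}$$

Here $i_j\in\{1,2,3\}$ and $i_j\ne i_{j-1}$, and the last three steps go once around the cycle $1\to2\to3\to1$. For $k=4$ the tour is $0,i_0,\ast,\ast,i_0$. The length is $1+2(k-4)+3=2k-4$. Let $\mathcal L$ be the span of the tour integrals of these tours.

*Claim.* Fix $x_i=p_i$ for $i=1,2,3$, with non-collinear $p_i$. Then $\mathcal L$ restricts to the space of all $V_l$-valued polynomials in $x_0,x_4,\dots,x_{k-1}$.

On this slice, the last three variables $t_s$ give the two coordinates of $r$ in the plane of the triangle. The determinant in (7) is a nonzero multiple of the third coordinate. On $S^2$, the square of the third coordinate is a polynomial in the other two. The restriction of $\mathcal L$ therefore contains $\int\alpha(r)P(d,t)Y_l(r)\,dr$ for all polynomials $\alpha$ and $P$. By (F1) it contains $P(d,t)Y_l(r)$ for each fixed $r$. It thus contains

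$$Y_l(r)\;\mathcal A^r_{p_{i_0}}\otimes\mathcal A^r_{p_{i_0},p_{i_1}}\otimes\dots\otimes\mathcal A^r_{p_{i_{k-5}},p_{i_{k-4}}},$$

where the factors are polynomials in $x_0,x_4,\dots,x_{k-1}$, in this order. For $k=4$ only the first factor is present.

Let $r$ be good, and sum over the two choices of $i_{k-4}$. By Lemma C the last factor becomes $\mathbb R[x_{k-1}]$, which does not depend on $i_{k-5}$. We can then sum over $i_{k-5}$, and continue down to $i_1$. This yields $Y_l(r)\,\mathcal A^r_{p_{i_0}}\otimes\mathbb R[x_4,\dots,x_{k-1}]$ for every $i_0$ and every good $r$. Lemma D now proves the claim.

Next let $K$ be a compact set that carries $\nu$. Let $u$ be a continuous covariant function that vanishes whenever $x_1,x_2,x_3$ are collinear. We show that $\mathcal L$ approximates $u$ on $K$.

Let $\sigma:K\to\mathbb R^3$ record the squared side lengths of the triangle $x_1x_2x_3$. Every tour (9) contains all three sides, so $\mathcal L$ is closed under multiplication by polynomials in $\sigma$. Fix $\delta>0$. For each $\lambda\in\sigma(K)$ there is $g_\lambda\in\mathcal L$ with $|u-g_\lambda|<\delta$ on $\sigma^{-1}(\lambda)$:

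- If the triangle is degenerate, take $g_\lambda=0$.
- Otherwise, proper rigid motions move all configurations of the fiber into a bounded part of one slice $x_i=p_i$. Apply the claim and the Weierstrass theorem there, and use covariance.

By compactness, the same bound holds on the preimage of a neighborhood of $\lambda$. Combine finitely many $g_\lambda$ with a partition of unity on $\sigma(K)$, and approximate the partition by polynomials. The result lies in $\mathcal L$ and is within $2\delta$ of $u$. Hence $\nu(u)=0$.

The same argument applies to every triple $\tau\subset\{1,\dots,k-1\}$. Let $a_\tau$ be the area of its triangle. For any continuous covariant $u$ and any $\eta>0$, the measure $\nu$ annihilates $u\,a_\tau/(\eta+\sum_{\tau'}a_{\tau'})$. Summing over $\tau$ and letting $\eta\to0$ gives

$$\nu\big(u\,\mathbf 1_{\mathcal C^c}\big)=0\quad\text{for every continuous covariant }u.\tag{10}$$

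**Step 3: configurations in $\mathcal C$.** By (10) and the hypothesis, the restriction $\nu|_{\mathcal C}$ annihilates all tour integrals of length at most $2k-4$. By (F2), this remains true when $P$ in (7) is a locally bounded Borel function.

Use the tour $0,1,\dots,k-1,0$, of length $k\le2k-4$. For distinct points in $\mathcal C$ we have $e_s=\lambda_se_{k-1}$ for $2\le s\le k-2$, with real numbers $\lambda_s$. All relative positions are linear in $e_{k-1}$ and $e_k$, with coefficients that are polynomial in $\lambda$. A covariant polynomial therefore takes the form

$$u=\sum_\gamma\lambda^\gamma\,u_\gamma(e_{k-1},e_k)$$

on this set, with finitely many equivariant polynomials $u_\gamma$.

Write each $u_\gamma$ as in Lemma B. For almost every $r$ we have $\lambda_s=t_s/t_{k-1}$. The factor $\lambda^\gamma\mathbf 1[\max_s|\lambda_s|\le M]$ can thus be moved inside the integral as a bounded Borel function of $t$. Hence $\nu|_{\mathcal C}$ annihilates $u\,\mathbf 1[\max_s|\lambda_s|\le M]$. Letting $M\to\infty$ and adding (10) gives $\nu(u)=0$.

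**Step 4: scalar outputs.** Let $l=0$, and assume only that $\nu$ annihilates the tour integrals of length at most $2k-5$ whose tours begin with $0,1$. Put $y=x_1-x_0$. An invariant polynomial has a unique expansion

$$u=\sum_{i,m}|y|^{2i}\,\mathcal Y_m(y)\cdot u_{im}(x_1,\dots,x_{k-1}).$$

By uniqueness, each $u_{im}$ is a $V_m$-valued covariant polynomial. Let $\nu_{im}$ be the pushforward of $|y|^{2i}\mathcal Y_m(y)\,\nu$ to the last $k-1$ points.

Let $I$ be a $V_m$-valued tour integral on these points that starts at label $1$ and has length at most $2k-6$. By (8), the function $|y|^{2i}\mathcal Y_m(y)\cdot I$ is a scalar tour integral. It arises by prefixing the step $0\to1$ and multiplying $P$ by $(2m+1)|y|^{2i}Z_m(y,r)$. Thus $\nu_{im}(I)=0$.

Since $2k-6=\max\{k-2,\,2(k-1)-4\}$, Steps 1–3 for $k-1$ points give $\nu_{im}(u_{im})=0$. Summing over $i$ and $m$ gives $\nu(u)=0$. ∎

## C Proof of the upper bounds in Theorems 1–3

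Let $K$ be compact and $T\ge T(k,l)$, where either $K\subset\Omega_n$ or $k=n$. We show that $\mathcal F_{T,l}$ approximates every $k$-body function on $K$. The statements for plain branches then follow by enlarging $K$ to be invariant under $X\mapsto-X$ and applying (4).

By the Weierstrass theorem and averaging over $\mathrm{SO}(3)$, it suffices to treat targets (5) with a kernel of the form

$$u(x_0,\dots,x_{k-1})\prod_{i=0}^{k-1}\chi_i(h_i),\tag{11}$$

where $u$ is a covariant polynomial and the $\chi_i$ are polynomials. Let $\mu$ be a finite $V_l^n$-valued measure on $K$ that annihilates $\mathcal F_{T,l}$. Call a bounded Borel function *null* if $\mu$ annihilates it. By the Hahn–Banach and Riesz theorems, we only need to show that these targets are null.

**Sums over walks.** Let $T'\le T$ and $M\subset\{1,\dots,T'\}$. For a sequence of atoms $b_0=a,b_1,\dots,b_{T'}$ put $e_s=x_{b_s}-x_{b_{s-1}}$, and define $d_s,t_s$ as before. Let $P$ be a polynomial in all the $d_s$ and in the $t_s$ with $s\in M$. If $\varepsilon=1$, assume $|M|\ge2$ and let $s'<s''$ be the last two elements of $M$. Then $\mathcal F_{T,l}$ contains the function whose $a$-th component is

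$$\psi(h_a)\sum_{b_1,\dots,b_{T'}\in[n]}\ \prod_{s=1}^{T'}\varphi_s(h_{b_s})\int P\,\det(r,e_{s'},e_{s''})^\varepsilon\,Y_l(r)\,dr.\tag{12}$$

To verify this, we may take $P$ to be a monomial. Let layer $T+1-s$ carry the factors of step $s$, and let the remaining layers be the identity. The choice $\theta=F(0,r)\varphi$, where $F(0,r)$ is a constant, turns (1) into a sum over all $b\in[n]$. This settles $\varepsilon=0$.

For $\varepsilon=1$, use the layer (3) for step $s'$, and replace the filter of step $s''$ by its antiderivative in $t_{s''}$. The steps after $s'$ depend on $r$ only through $t_{s''}$. The derivative in (3) therefore restores the original filter and produces the factor $(r\times e_{s'})\cdot e_{s''}=\det(r,e_{s'},e_{s''})$. Terms with $b_{s'}=b_{s'-1}$ are absent from (3) and vanish in (12).

By (F2), the function (12) is null for every locally bounded Borel function $P$ of the same variables.

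**Selecting a tour.** Call an occupied position a *site*. For a site $y$ put $S_\varphi(y)=\sum_{b:\,x_b=y}\varphi(h_b)$. Let $I$ be a tour integral for a tour $w$ on $j$ labels. Obtain a sequence $\tilde w_0,\dots,\tilde w_{T'}$ with $T'\le T$ by repeating some entries of $w$ in place. We call the added steps *pauses*, and let $M$ be the set of the original steps.

In (12), use the polynomial of $I$, multiplied by the indicator of the following conditions:

- $d_s=0$ for every pause $s$.
- The partial sums $\zeta_s=\sum_{i\in M,\,i\le s}t_i$, $0\le s\le T'$, satisfy $\zeta_{s_1}=\zeta_{s_2}$ exactly when $\tilde w_{s_1}=\tilde w_{s_2}$.

Under the first condition, $\zeta_s=(x_{b_s}-x_a)\cdot r$. For a given configuration and for $r$ outside finitely many great circles, equal heights mean equal positions. The indicator thus selects the walks whose positions follow the pattern $\tilde w$. We conclude that

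$$\psi(h_a)\sum_yI(y)\prod_{s=1}^{T'}S_{\varphi_s}(y_{\tilde w_s})\tag{13}$$

is null. Here and below, $y=(y_0,\dots,y_{j-1})$ runs over the tuples of distinct sites with $y_0=x_a$.

**Distinct positions.** Suppose that $K\subset\Omega_n$. Take $j=k$ and no pauses. Put $\psi=\chi_0$, use the weight $\chi_i$ at the first visit to each label $i\ge1$, and use the weight $1$ at all other steps. Let $A_a(y)=\prod_i\chi_i(h_{c_i})$, where $c_i$ is the atom at $y_i$. Define

$$\nu(g)=\mu\Big(\big(\textstyle\sum_y g(y)A_a(y)\big)_{a\in[n]}\Big).\tag{14}$$

This is a finite measure concentrated on a bounded set of tuples of distinct points. By (13) it annihilates all tour integrals of length at most $T(k,l)$. Proposition 1 gives $\nu(u)=0$, which says that the target is null.

**Coinciding positions.** Now let $k=n$ and let $K$ be arbitrary. Split the sum (5) according to the partition $B_0\ni0,B_1,\dots,B_{j-1}$ of $\{0,\dots,n-1\}$ that records which positions coincide. The part that belongs to one partition is $\sum_yu_B(y)A_a(y)$. Here $u_B$ is the covariant polynomial obtained from $u$ by identifying the arguments within each block, and

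$$A_a(y)=\prod_{i=0}^{j-1}\ \sum_{\beta}\ \prod_{m\in B_i}\chi_m(h_{\beta(m)}).$$

In the $i$-th factor, $\beta$ runs over the injections from $B_i$ into the atoms at $y_i$, with $\beta(0)=a$ if $i=0$.

Expand each factor by inclusion–exclusion. For $i\ge1$ it is a linear combination of products of $c$ sums $S_\varphi(y_i)$, with $1\le c\le|B_i|$. For $i=0$ it is a combination of such products with $0\le c\le|B_0|-1$, whose coefficients are polynomials in $h_a$.

Let $I$ be a tour integral on $j$ labels, of length at most $T(j,l)$. For each term of the expansion, insert $c-1$ pauses after the first visit to label $i\ge1$, and $c$ pauses at the start for label $0$. Assign the required weights to these visits and pauses, and the weight $1$ to all later visits. At most $n-j$ pauses are added. The resulting length is admissible, because $T(j,l)+n-j\le T(n,l)$. Adding up the corresponding functions (13) shows that

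$$\sum_yI(y)\,A_a(y)\prod_iS_1(y_i)^{\kappa_i}$$

is null, where $\kappa_i$ is the number of returns of the tour to label $i$.

If $A_a(y)\ne0$, then each site $y_i$ holds at least $|B_i|$ atoms. As $\sum_i|B_i|=n$, it holds exactly $|B_i|$ atoms. The last product is then the positive constant $\prod_i|B_i|^{\kappa_i}$, and we can divide by it. The measure (14), formed with the present $A_a$, therefore annihilates $I$. Proposition 1 gives $\nu(u_B)=0$. Summing over all partitions shows that the target is null. ∎

## D Proof of the lower bounds in Theorems 1–3

Let $4\le k\le n$, $m=k-1$, and $N=3k-6$. Assume that $T\le2k-6$, or that $T=2k-5$ and $2l+1>n^T2^mN!$. We construct a $k$-body function in $\mathcal G_l^+$ and a compact subset of $\Omega_n$ on which plain branches cannot approximate it. By (4), chiral branches do not help on the union of this set and its image under $X\mapsto -X$. Theorems 1 and 2 correspond to $k=n$.

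**A family of configurations.** Number the atoms from $0$, set all features to zero, and put $x_0=0$. Let $W(s)=(x_1,\dots,x_m)$ be a $3\times m$ matrix whose first three columns form an upper triangular matrix with positive diagonal. Its free entries form a vector $s\in\mathbb R^N$. Place the remaining $n-k$ atoms at fixed linear combinations of the columns of $W(s)$. Choose these combinations and a point $s^0$ so that the distances from atom $0$ to the other atoms are positive and distinct. Let $U$ be a small open ball around $s^0$, on whose closure this remains true.

Let $v:U\to V_l$ be smooth with compact support. Define a kernel $u(y_0,\dots,y_m)$ as $D_l(R)v(s)$ if $(y_i-y_0)_{i=1}^m=RW(s)$ for some $R\in\mathrm O(3)$ and $s\in U$, and as zero otherwise. By the uniqueness and smoothness of the QR decomposition, $u$ is well defined, continuous, and $\mathrm O(3)$-equivariant.

The $k$-body function (5) with this kernel satisfies $f_0=v(s)$ on our family if $U$ is small enough. Indeed, every other ordered tuple of atoms has a different list of distances from atom $0$ at $s^0$, and so contributes zero throughout $U$. It remains to find a $v$ that the networks cannot approximate.

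**The network outputs.** The output of a plain branch at atom $0$ is a sum over walks of at most $T$ steps. On $\overline U$, continuous filters are uniform limits of polynomial ones. All heights are linear functions of $W(s)^\top r$, and polynomials in this vector are spanned by the powers $(r\cdot W(s)c)^i$, $c\in\mathbb R^m$. By the Funk–Hecke formula, $\int(r\cdot y)^iY_l(r)\,dr$ is zero or a multiple of $|y|^{2j}\mathcal Y_l(y)$ with $i=l+2j$. All outputs thus lie in the uniform closure of the span $\mathcal E$ of the functions

$$Q\big(d_w(s)\big)\,|W(s)c|^{2j}\,\mathcal Y_l\big(W(s)c\big).\tag{15}$$

Here $Q$ is a polynomial, $c\in\mathbb R^m$, and $j\ge0$. The vector $d_w$ lists the $T$ squared edge lengths of one of at most $n^T$ walks $w$.

**Counting Taylor polynomials.** Fix $s_*\in U$. Let $\mathcal E_J(s_*)$ be the space of Taylor polynomials of order $J$ at $s_*$ of the members of $\mathcal E$. To this order, $Q(d_w)$ is a combination of at most $(J+1)^T$ monomials in $d_w(s)-d_w(s_*)$.

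Put $\Delta(s)=W(s)^\top W(s)-W(s_*)^\top W(s_*)$, which vanishes at $s_*$. We have $|W(s)c|^2=|W(s_*)c|^2+c^\top\Delta(s)c$. To order $J$, the rest of (15) is therefore a combination of the functions

$$\big(c^\top\Delta(s)c\big)^i\,\mathcal Y_l\big(W(s)c\big),\qquad0\le i\le J .$$

The $i$-th function is a homogeneous polynomial in $c$ of degree $2i+l$, whose coefficients are $V_l$-valued functions of $s$. There are at most $(2J+l+1)^m$ such coefficients in total, and they depend on neither $c$ nor $j$. Hence

$$\dim\mathcal E_J(s_*)\le n^T(J+1)^T(2J+l+1)^m .\tag{16}$$

The space of all $V_l$-valued Taylor polynomials of order $J$ has dimension $(2l+1)\binom{J+N}{N}$. If $T\le2k-6$, then $T+m<N$. If $T=2k-5$, then $T+m=N$, and our assumption on $l$ compares the leading coefficients in $J$. In both cases we can fix a large $J$ such that $\mathcal E_J(s_*)$ is a proper subspace for every $s_*\in U$.

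**An annihilating functional.** Choose $s_*$ where $\dim\mathcal E_J(s_*)$ is largest, and choose members of $\mathcal E$ whose Taylor polynomials form a basis there. Their Taylor polynomials remain independent at nearby points $s$, so by maximality they span $\mathcal E_J(s)$. The annihilators of these spaces thus form a smooth vector bundle of positive rank near $s_*$. A nowhere vanishing local section is a linear differential operator

$$\mathcal Dg=\sum_{|\alpha|\le J}a_\alpha(s)\cdot\partial^\alpha g$$

with smooth coefficients on a neighborhood $U'\subset U$ of $s_*$, such that $\mathcal Dg=0$ for all $g\in\mathcal E$.

Choose $v$ as above with $\mathcal Dv(s_*)\ne0$. Then choose a smooth function $\omega$ with compact support in $U'$ and $\int\omega\,\mathcal Dv\,ds\ne0$. Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$. The functional $g\mapsto\int g\cdot\mathcal D^*\omega\,ds$ is continuous in the uniform norm. By integration by parts, it vanishes on $\mathcal E$ but not on $v$. Hence $v$ is not in the closure of $\mathcal E$. ∎

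## E Proof of Corollary 1

Let $T\ge2n-5$, and let $K\subset\Omega_n$ be compact. As in Appendix C, we may allow chiral layers before the readout and remove the chiral branches afterwards with (4). Averaging over $\mathrm O(3)$, we may assume that the target has a kernel (11) with $k=n$ and an $\mathrm O(3)$-equivariant $u$.

By the first fundamental theorem for $\mathrm O(3)$ [18] (see also [5]), such a polynomial is a sum $\sum_{i\ge1}u_i\,(x_i-x_0)$ with invariant polynomials $u_i$. After relabeling the summation indices in (5), it suffices to treat the term $i=1$.

Let $\mu$ annihilate all networks with the readout (6). These networks produce the scalar walk sums (12) with the additional factor $e_1$, provided that $s'\ge2$ when $\varepsilon=1$. The selection argument of Appendix C applies unchanged. It shows that the scalar measure

$$\nu(g)=\mu\Big(\big(\textstyle\sum_yg(y)\,(y_1-y_0)\,A_a(y)\big)_{a\in[n]}\Big)$$

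annihilates the tour integrals used in Step 4 of Appendix B. Indeed, their tours begin with $0,1$ and have length at most $2n-5$, and their determinants do not involve the first step. That step gives $\nu(u_1)=0$, which proves sufficiency.

For necessity, let $T\le2n-6$ and repeat Appendix D with $k=n$ and vector-valued $v$. In (15), the factor $\mathcal Y_l(W(s)c)$ is replaced by the first edge vector of $w$, which does not depend on $c$. The bound (16) therefore holds with $l=0$. Since $T+m<N$, the rest of the argument is the same. ∎
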